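# A McGarvey Theorem for Candidate Control in Participatory Budgeting

Claude

*Autonomous unpublished manuscript*

## Abstract

Performance measures based on candidate control summarize a table that lists, for various sets of deleted projects, which projects get funded. We ask which tables can come from an election. For Phragmén with arbitrary costs, there is exactly one restriction besides exhausting the budget: whenever some rows have different outcomes, some project wins in one of them, is deleted in another, and loses in none. This can be tested in polynomial time. For Equal-Shares with budget $B$, projects of equal cost $c$, and $k\ge2$ winners per row, the same condition is sufficient if $B/c>2k-2$ and is not if $B/c<2k-2$. With unequal costs, recognizing the tables of Equal-Shares is NP-hard. As an application, we determine all possible vectors of deletion distances for Phragmén with unit costs.

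## 1 Introduction

A participatory budgeting rule announces which projects are funded, but says little about how the others performed. Boehmer et al. [2] proposed to accompany the result with performance measures, and Faliszewski et al. [1] based such measures on candidate control [4]. They ask how many projects must be deleted before a losing project wins, how likely it is to win after random deletions, and which deletions help it most. The complexity of these questions is studied in [1] and, for the greedy rules, in [3].

To interpret such numbers, one should know which values are possible. Can two winners each owe their funding to the other? How many losers can be a single deletion away from winning? If a city publishes the outcomes under various deletions, can a reader without the ballots check that they are consistent? All of these are special cases of one question: *which tables of outcomes can a given rule produce?*

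**Candidate Control.** One restriction is familiar. Under the four rules considered in [1], deleting a losing project changes nothing. In matching theory, this is called irrelevance of rejected contracts [8]. The rules in fact obey a stronger law, which we call *traceability*: among any rows whose outcomes are not all equal, some project wins in one row, is deleted in another, and loses in none. We investigate when this is the only law.

The closest earlier results concern classical elections. McGarvey [5] showed that every pattern of pairwise majorities arises from some electorate. Saari [6] described which rankings scoring rules can produce on the subsets of the candidates, and showed that for Plurality there is no restriction at all. Like Saari, we perturb an election in which everything is tied. For sequential committee rules, there are axiomatic characterizations of the rules themselves [14] and extremal examples, such as elections where one changed approval replaces the entire Phragmén committee [7]. We know of no description of the tables of Phragmén or Equal-Shares.

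**Contributions.** Table 1 gives an overview. Our main result characterizes the tables of Phragmén for all costs and budgets. The realizing election has no auxiliary projects, and its number of voters is quasi-polynomial in the size of the table and the largest cost. For Equal-Shares with equal costs and $k$ winners per row, we find the budget threshold above which traceability suffices, leaving open only the threshold value itself.

We then return to the performance measures, under Phragmén. With unit costs, we determine all possible vectors of deletion distances, and we show that the winning probabilities for different numbers of deletions can rank the losing projects in unrelated ways. With arbitrary costs, we show that dependencies among winners are restricted only by acyclicity.

| Rule | Setting | Realizable tables | Recognition |
|---|---|---|---|
| GreedyAV, GreedyCost | any costs | see Prop. 1 | P |
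| Phragmén | any costs | exhaustive and traceable (Thm. 1) | P |
| Equal-Shares | equal costs, $k$-uniform, $B/c>2k-2$ | traceable (Thm. 2) | P |
| Equal-Shares | equal costs, $k$-uniform, $B/c<2k-2$ | not all traceable ones (Thm. 3) | open |
| Equal-Shares | any costs | not characterized | NP-hard (Thm. 4) |

*Table 1: Our results. A table is $k$-uniform if each row funds $k$ projects, or all of its projects if it has fewer. We take $k\ge2$.*

## 2 Preliminaries

An election $E=(P,V,B)$ has a set $P$ of $m$ projects, a set $V$ of $n$ voters, and a budget $B$. Each project has a positive integer cost of at most $B$. Each voter has a ballot $A\subseteq P$, possibly empty, and is a *supporter* of the projects in it. Every project has a supporter. For $X\subseteq P$, the election $E[X]$ keeps the voters and the budget, but only the projects in $X$. We write $S+q$ and $S-q$ for adding and removing one element, and logarithms are binary.

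A project *fits* if funding it in addition to those already funded does not exceed $B$. We consider the same rules as [1], with ties broken by a fixed order of $P$.

**GreedyAV and GreedyCost.** These rules scan the projects and fund each one that fits. GreedyAV scans by decreasing number of supporters, and GreedyCost by decreasing ratio of this number to the cost.

**Phragmén** [9, 10]**.** Voters start with nothing and earn money at unit rate. When the supporters of an unfunded project together hold its cost, it is funded and their balances are reset to zero. Projects that no longer fit are discarded.

**Equal-Shares** [11]**.** Each voter starts with $B/n$. A project $q$ is *affordable* if its supporters hold at least $\operatorname{cost}(q)$. Its *cap* is then the least $\rho$ such that charging each supporter the minimum of $\rho$ and their balance collects $\operatorname{cost}(q)$. The rule repeatedly funds, in this way, the affordable project with the smallest ratio of cap to cost. It stops when none is affordable; no completion method is applied.

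**Control Tables.** Fix the projects, their costs, and the budget. A *table* is a list of rows $(X,W)$ with $W\subseteq X\subseteq P$. In such a row, the projects of $W$ *win*, those of $X\setminus W$ *lose*, and the others are *absent*. Since $X$ is arbitrary, tables cover both deleting and adding projects.

A table is *realizable* under a rule $f$ if there are voters and a tie-breaking order such that $f(E[X])=W$ for every row. It is *exhaustive* if $\operatorname{cost}(W)\le B<\operatorname{cost}(W+q)$ holds in every row, the second inequality for each losing $q$. It is *$k$-uniform* if $|W|=\min(k,|X|)$ in every row.

**Definition 1.** A project is a *culprit* for a set of rows if it wins in one of them, is absent from one of them, and loses in none of them. A table is *traceable* if every set of rows whose outcomes are not all equal has a culprit.

## 3 Realizing Tables

We begin with a small example and two lemmas that do not depend on the rule.

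**Example 1.** Let $P=\{a,b,c,d\}$, with unit costs and budget $2$. The rows $(P,\{a,b\})$ and $(P-a,\{c,d\})$ form a traceable table, with culprit $a$. Thus, by Theorem 1 below, deleting $a$ can make $b$ lose under Phragmén. Now add the row $(P-b,\{c,d\})$. Any two rows still form a traceable table. The three together have no culprit, because $a$ and $b$ each lose somewhere, while $c$ and $d$ are never absent.

Call a map from sets $X\subseteq P$ to outcomes *sequential* if it has the following form. For each sequence $h$ of projects there is an ordered list $\Lambda(h)$ of projects outside $h$, independent of $X$. Starting from the empty sequence, we repeatedly append the first member of $\Lambda(h)$ that lies in $X$, until there is none.

**Lemma 1.** *Every table produced by a sequential map is traceable. In particular, this holds for tables realizable under any of the four rules.*

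*Proof.* Take rows whose outcomes are not all equal, and let $h$ be the longest common prefix of their sequences. One of the sequences continues beyond $h$, so $\Lambda(h)$ contains a project that is present in one of these rows. Let $q$ be the first such project. Wherever $q$ is present, it is appended right after $h$. By the maximality of $h$, it is absent from some row. Hence $q$ is a culprit.

For the greedy rules, $\Lambda(h)$ lists the projects that fit, in scanning order. For the other two rules, $h$ determines all payments made so far. Under Equal-Shares, $\Lambda(h)$ lists the affordable projects by their ratio of cap to cost. Under Phragmén, it lists the projects $q$ that fit by the value $(\operatorname{cost}(q)+\sum_v\ell_v)/n_q$. Here $v$ ranges over the $n_q$ supporters of $q$, and $\ell_v$ is the time of $v$'s last reset, or $0$ if there was none. ∎

For the converse results, we turn a table into a decision tree. A *plan* is a rooted tree whose nodes are sets of projects, where each node $S$ carries an ordered list $L(S)$.

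- The root is $\emptyset$, and its list contains all projects.
- The children of $S$ are the sets $S+q$ for $q\in L(S)$.
- The list $L(S+q)$ consists of the projects behind $q$ in $L(S)$, in any order.

We write $\operatorname{pos}_S(q)$ for the position of $q$ in $L(S)$. The *walk* of a set $X$ starts at the root and moves from $S$ to $S+q$, where $q$ is the first project of $L(S)$ that lies in $X$. By induction, $X\setminus S\subseteq L(S)$ at each node of the walk.

The key property is that **distinct nodes are distinct sets**. Indeed, if $q$ precedes $q'$ in $L(S)$, then all nodes in the subtree of $S+q$ contain $q$, and none in the subtree of $S+q'$ does. We can therefore control each node by a statistic of the ballots that belongs to that set alone.

**Lemma 2.** *Given a table, we can find in polynomial time either a set of rows that violates traceability, or a plan in which the walk of $X$ passes through $W$ for every row $(X,W)$. (The lists that no row uses before reaching its outcome have a default order.)*

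*Proof.* We order the lists from the root down. At node $S$, let $\mathcal R$ be the rows whose walk reaches $S$ and which have $S\subsetneq W$.

While $\mathcal R$ is nonempty, look for a project $q\notin S$ that wins in some row of $\mathcal R$ and loses in none. If the outcomes in $\mathcal R$ are all equal, any further winner will do. Otherwise, any culprit will do, and if there is no culprit, we return $\mathcal R$. Put $q$ in the next position of $L(S)$, pass the rows in which $q$ is present to $S+q$, and remove them from $\mathcal R$.

This is legal: $q\in X\setminus S\subseteq L(S)$ for a row of $\mathcal R$, and the projects placed earlier are absent from the remaining rows. Each passed row satisfies $S+q\subseteq W$, so it eventually reaches $W$, after at most $m$ steps. ∎

### 3.1 GreedyAV and GreedyCost

The greedy rules use one order throughout, which makes their tables easy to describe. We include them for comparison.

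**Proposition 1.** *Consider a table whose outcomes all cost at most $B$. It is realizable under GreedyAV, and likewise under GreedyCost, if and only if every nonempty $Q\subseteq P$ contains a project $q$ such that $\operatorname{cost}(W\setminus Q)+\operatorname{cost}(q)>B$ in each row $(X,W)$ where $q$ loses. This can be tested in polynomial time.*

*Proof.* For necessity, take the member $q$ of $Q$ that is scanned first. All projects funded before it lie in $W\setminus Q$.

Conversely, start with $Q=P$ and repeatedly remove a project as in the statement. If this gets stuck, the current $Q$ violates the condition. Otherwise, scan the projects in the order of removal. By induction, the funded set in row $(X,W)$ is $W\setminus Q$ when $q$ is reached, so a present $q$ fits exactly if it wins in that row. Both rules can be made to scan in any order by choosing the numbers of supporters. ∎

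### 3.2 Phragmén

Under Phragmén, the order of the remaining projects depends on what has been funded. We show that this dependence is completely arbitrary.

**Theorem 1.** *For any costs and budget, a table is realizable under Phragmén if and only if it is exhaustive and traceable. This can be tested in polynomial time. A realizable table with $t$ rows and largest cost $C$ is realized, for every tie-breaking order, by an election with $(tmC)^{O(\log(tm))}$ voters.*

The idea is to give each project many voters who approve nothing else. Then all purchases happen at nearly the same time, and the rule picks the project with the most *unrepresented* supporters per unit of cost. Independent approvals, with probabilities proportional to the costs, make all these comparisons ties. We break the ties with the next lemma, whose proof adapts the partial identification technique of Wigderson and Yehudayoff [12].

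**Lemma 3.** *Let $\mathcal N$ be a family of $N$ subsets of $P$, and let $g\colon\mathcal N\to\mathbb Z$ satisfy $|g|\le G$. There are integers $w_A$, for $A\subseteq P$, such that*

$$\sum_{A:\,A\cap S=\emptyset}w_A=g(S)\qquad\text{for all }S\in\mathcal N,$$

*where $|w_A|\le GN^{1+\log N}$, and $w_A=0$ whenever $|A|>2\log N$.*

*Proof.* Let $I(S,J)=\{S'\in\mathcal N:S'\cap J=S\cap J\}$. For each $S\in\mathcal N$, choose $J_S\subseteq P$ minimizing $(3/2)^{|J|}\,|I(S,J)|$, and call the minimum $\Phi(S)$. Then $1\le\Phi(S)\le N$, and so $|J_S|\le2\log N$. Write $I_S=I(S,J_S)$.

Suppose that $S'\in I_S$ differs from $S$ at a project $p$. By minimality, $|I(S,J_S+p)|\ge\frac23|I_S|$. Hence $|I(S',J_S+p)|\le\frac13|I_S|$, which gives $\Phi(S')\le\Phi(S)/2$.

We claim that if $\Phi(S)<2^{i+1}$, then the indicator of $\{S\}$ is a signed sum of at most $N^i$ indicators of families $I_{S'}$. For $i=0$, the previous paragraph shows that $I_S=\{S\}$. For $i>0$, take the indicator of $I_S$ and subtract those of its other members. By induction, this uses at most $1+(N-1)N^{i-1}\le N^i$ terms.

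Finally, consider the variables $y_p=\mathbf 1[p\notin S']$. The indicator of $S'\in I_S$ is a product of factors $y_p$ or $1-y_p$, one for each $p\in J_S$. It expands, with coefficients in $\{0,\pm1\}$, into the monomials $\prod_{p\in A}y_p=\mathbf 1[A\cap S'=\emptyset]$ with $A\subseteq J_S$. Multiplying the indicator of $\{S\}$ by $g(S)$ and summing over $S$ proves the lemma. ∎

*Proof of Theorem 1.* Phragmén discards only projects that do not fit, so its tables are exhaustive. They are traceable by Lemma 1. It remains to realize an exhaustive table for which Lemma 2 returns a plan; this also yields the test. The case $m=1$ is trivial, so let $m\ge2$.

Call a node *active* if the walk of some row $(X,W)$ visits it before reaching $W$. Let $\mathcal N$ consist of the root and all children of active nodes. It contains all active nodes, and $N=|\mathcal N|\le tm^2+1$. Define

$$g(\emptyset)=0,\qquad g(S+q)=g(S)+\operatorname{pos}_S(q)\cdot\operatorname{cost}(q)$$

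for active $S$ and $q\in L(S)$. This is well defined because distinct nodes are distinct sets, and $|g|\le m^2C$. Let $w_A$ be the integers from Lemma 3, and let $d=\lfloor2\log N\rfloor$.

Put $\gamma=1/(m^2C)$. Let $\mu$ be the distribution of a ballot that contains each $p$ independently with probability $\pi_p=\gamma\operatorname{cost}(p)\le1/m^2$. Let $K$ be the least positive integer with $K\ge14\gamma^{-d}\max_A|w_A|$. There are two kinds of voters:

- for each $A\subseteq P$, we create $\lfloor K^2\mu(A)\rfloor+7Kw_A$ *main voters* with ballot $A$;
- for each $p\in P$, we create $K^4\operatorname{cost}(p)$ *private voters* with ballot $\{p\}$.

The counts are nonnegative, since $\mu(A)\ge\gamma^d/2$ whenever $|A|\le d$. As $\sum_Aw_A=g(\emptyset)=0$, there are at most $K^2$ main voters. The total number of voters is thus at most $K^2+mCK^4$, which is within the stated bound.

Let $u(q\mid S)$ be the number of main voters who approve $q$ and no project of $S$.

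**Claim 1.** *If $S$ is active and $q$ precedes $q'$ in $L(S)$, then*

$$\frac{u(q\mid S)}{\operatorname{cost}(q)}\ge\frac{u(q'\mid S)}{\operatorname{cost}(q')}+4K.$$

*Proof.* Rounding down loses at most $\min(1,K^2\mu(A))\le K\sqrt{\mu(A)}$ voters with ballot $A$. The total loss is therefore at most

$$K\prod_{p\in P}\left(\sqrt{\pi_p}+\sqrt{1-\pi_p}\right)\le K(1+1/m)^m<3K.$$

The terms $7Kw_A$ contribute $7K(g(S)-g(S+q))$ to $u(q\mid S)$. Hence, for some $e_q\in[0,3K)$,

$$\frac{u(q\mid S)}{\operatorname{cost}(q)}=K^2\gamma\prod_{p\in S}(1-\pi_p)-7K\operatorname{pos}_S(q)-e_q.$$

The same formula holds for $q'$, with the same first term. ◀

Fix a row $(X,W)$. Suppose that Phragmén on $E[X]$ has followed the walk of $X$ to a node $S\subsetneq W$, and that the walk continues to $S+q$. The project $q$ has not been discarded, since $S+q\subseteq W$. Assume that the rule instead funds some $q'\ne q$ next, at time $\tau$. Then $q'$ is behind $q$ in $L(S)$.

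At time $\tau$, the supporters of $q$ hold at most $\operatorname{cost}(q)$. Its private voters, and the main voters counted by $u(q\mid S)$, have never been reset. Thus

$$\frac1\tau\ge K^4+\frac{u(q\mid S)}{\operatorname{cost}(q)}.\tag{1}$$

On the other hand, each project $p$ has at most $(K^4+K^2)\operatorname{cost}(p)$ supporters, so nothing is funded before time $1/(K^4+K^2)$. By (1) we have $1/\tau\ge K^4$. A main voter who has been reset therefore holds at most

$$\tau-\frac1{K^4+K^2}\le\tau\left(1-\frac{K^4}{K^4+K^2}\right)\le\frac\tau{K^2},$$

and all such voters together hold at most $\tau$. Since the supporters of $q'$ hold its cost,

$$\frac1\tau\le K^4+\frac{u(q'\mid S)+1}{\operatorname{cost}(q')}.$$

Together with (1), this contradicts Claim 1. So the rule follows the walk to $W$. There it stops, because no other project of $X$ fits. ∎

### 3.3 Equal-Shares

Equal-Shares may stop early, so we first fix the number of winners. Suppose that all projects cost $c$, and put $\beta=B/c$. We describe the voters by the distribution of their ballots; every rational distribution corresponds to an electorate. Measuring money in units of $c/n$, each voter starts with $\beta$. A project is paid for when the payment, averaged over all voters, equals $1$. The rule picks the affordable project with the smallest cap.

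Two requirements pull in opposite directions. For the first purchase to change the order of the other projects, some voters must be unable to pay two caps in full, so the projects cannot be too popular. Yet they must be popular enough to remain affordable after $k-1$ purchases. The next two theorems locate the budget at which these requirements become compatible.

**Theorem 2.** *Let $k\ge2$, let all projects cost $c$, and let $B/c>2k-2$. A $k$-uniform table is realizable under Equal-Shares if and only if it is traceable. This can be tested in polynomial time.*

*Proof.* By Lemmas 1 and 2, it suffices to take a plan and find voters for whom the rule funds the first $\min(k,|X|)$ projects of the walk of every $X$. As $\beta>2k-2$, we can choose $\pi\in(0,1)$ with

$$\max\{\beta/2,\ \beta-k\}<1/\pi<\beta-k+1.\tag{2}$$

Let $\nu$ be a distribution that gives every ballot positive probability. Consider a node $T$ of size $j$, where $1\le j\le k+1$. Suppose that it is reached by adding $p_1,\dots,p_j$ in this order, and put $T_i=\{p_1,\dots,p_i\}$. Define $\rho_T$ recursively by

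$$\rho_T\cdot\nu\big(A\cap T=\{p_j\}\big)+\sum_{i<j}(\beta-\rho_{T_i})\cdot\nu\big(A\cap T=\{p_i,p_j\}\big)=1.\tag{3}$$

To interpret this equation, suppose that $p_1,\dots,p_{j-1}$ were bought with caps $\rho_{T_i}\in(\beta/2,\beta)$. A voter who approves none of them holds $\beta$. One who approves only $p_i$ holds $\beta-\rho_{T_i}<\beta/2$. Everyone else holds nothing. So a cap $\rho\in[\beta/2,\beta]$ for $p_j$ collects the left-hand side of (3), with $\rho$ in place of $\rho_T$.

Let $\mu$ be the distribution in which each project is approved independently with probability $\pi$. Under $\mu$, the value $\rho_T$ depends only on $j=|T|$. We call it $r_j$.

**Claim 2.** *We have $\beta/2<r_j<\beta$ for $j\le k$, and $r_{k+1}>\beta$. Moreover,*

$$\beta-r_j=\frac{\beta-j+1-1/\pi}{(1-\pi)^{j-1}}.\tag{4}$$

*Proof.* We use induction on $j$. After $j-1$ purchases, the average balance is $\beta-j+1$. Approving $p_j$ is independent of the balance, so the cap $\beta$ collects $\pi(\beta-j+1)$. Subtracting (3) gives

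$$(\beta-r_j)\,\pi(1-\pi)^{j-1}=\pi(\beta-j+1)-1,$$

which is (4). By (2), this quantity is positive for $j\le k$ and negative for $j=k+1$. The cap $\beta/2$ collects at most $\pi\beta/2<1$, so $r_j>\beta/2$. ◀

Now we perturb $\mu$. Introduce a variable $\delta_T$ for each nonempty node $T$ of size at most $k$, and set

$$\nu_\delta(A)=\mu(A)+(-1)^{|A|}\sum_{T\supseteq A}\delta_T.$$

For small $\delta$, this is a positive probability distribution. The variable $\delta_T$ does not affect the distribution of $A\cap Y$ unless $T\subseteq Y$: if $p\in T\setminus Y$, its contributions to ballots that differ only in $p$ cancel. Hence $\rho_T$ is a smooth function of those $\delta_{T'}$ with $T'\subseteq T$. If we order the nodes by size, the Jacobian of $\delta\mapsto(\rho_T)_{1\le|T|\le k}$ is triangular.

Differentiating (3) at $\delta=0$ gives its diagonal entries:

$$\pi(1-\pi)^{j-1}\,\frac{\partial\rho_T}{\partial\delta_T}=r_j-\sum_{i<j}(\beta-r_i)=\beta-\sum_{i\le j}(\beta-r_i).$$

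By (4), the right-hand side is a rational function of $\pi$ that tends to $+\infty$ as $\pi\to0^+$. It thus has finitely many zeros. We choose $\pi$ satisfying (2) that avoids these zeros for all $j\le k$.

By the inverse function theorem, for every sufficiently small $\eta>0$ there is a $\delta$, tending to $0$ with $\eta$, such that

$$\rho_{S+q}=r_{|S|+1}+\eta\operatorname{pos}_S(q)\qquad\text{whenever }|S|<k\text{ and }q\in L(S).$$

For small $\eta$, we obtain a positive distribution with three properties:

1. $\beta/2<\rho_T<\beta$ for $1\le|T|\le k$;
2. $\rho_T>\beta$ for $|T|=k+1$;
3. $\rho_{S+q}$ strictly increases along $L(S)$ for $|S|<k$.

These are finitely many strict inequalities, so a nearby rational distribution satisfies them too. We take it as our electorate.

Suppose that the rule has followed the walk of $X$ to a node $S$, with the caps given by (3). Every $q\in X\setminus S$ lies in $L(S)$. Some supporters of $q$ have paid nothing, so the amount collected for $q$ strictly increases with the cap on $[0,\beta]$. If $|S|<k$, then the cap of $q$ is $\rho_{S+q}$ by property 1, and the rule takes the next step of the walk by property 3. If $|S|=k$, then nothing is affordable by property 2. ∎

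Below the threshold, four rows force almost all projects to have few supporters. The rest of the next proof is a finite analogue of de Finetti's theorem: in a large pool of projects, we can find some whose approvals are, up to a small error, nonnegatively correlated.

**Theorem 3.** *Let $k\ge2$ and $1\le B/c<2k-2$. There is a traceable $k$-uniform table, with all projects of cost $c$, that is not realizable under Equal-Shares.*

*Proof.* Let $P=\{x,y,z\}\cup Q$, where $Q$ is a large ordered set. Choose disjoint sets $F_1,F_2,F_3,F_4\subseteq Q$ of sizes $k-2$, $k-2$, $k-1$, and $k$. The table has four special rows:

| Row | Present | Funded |
|---|---|---|
| 1 | $P$ | $\{x,z\}\cup F_1$ |
| 2 | $P-z$ | $\{x,y\}\cup F_2$ |
| 3 | $P-x$ | $\{y\}\cup F_3$ |
| 4 | $P-x-y$ | $F_4$ |

It also has the row $(H,H)$ for every $k$-element set $H\subseteq Q$.

Consider a set of rows whose outcomes are not all equal. If it consists of rows 1 and 2, then $z$ is a culprit. If it contains one of these two and a row other than these two, then $x$ is. Otherwise, if it contains row 3, then $y$ is. In the remaining case, it contains a row $(H,H)$, and a culprit is any project of $F_4\setminus H$ if row 4 is included, or any winner outside $H$ if it is not. So the table is traceable.

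Assume that some election realizes it, and let $\sigma_q$ be the fraction of voters who approve $q$.

**Claim 3.** *We have $\sigma_q<2/\beta$ for all $q\in Q$.*

*Proof.* The project funded first in row 1 never loses, so it is $x$. It is funded first in row 2 as well. The project funded second in row 1 then cannot lose in row 2, so it is $z$. The project funded first in row 3 cannot lose in row 4, so it is $y$.

Thus $y$ initially precedes all projects except $x$, but once $x$ is funded, $z$ precedes $y$. Caps never decrease and the tie-breaking order is fixed. So funding $x$ must raise the cap of $y$ or make $y$ unaffordable.

The initial cap of $y$ is $1/\sigma_y$, and that of $x$ is no larger. After $x$ is funded, every voter therefore holds at least $\beta-1/\sigma_y$. This must be less than $1/\sigma_y$, which means that $\sigma_y<2/\beta$. Since $y$ initially precedes every $q\in Q$, we have $\sigma_q\le\sigma_y$. ◀

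Let $\lambda$ be a large integer and $\varepsilon=1/\lambda$. Below, rounding is down to a multiple of $\varepsilon$, and the constants in $O(\cdot)$ depend only on $k$ and $\beta$.

Color each pair in $Q$ by the rounded fraction of voters who approve both projects. Color each set $H=\{q_1<\dots<q_k\}$ by the index of the project funded last in row $(H,H)$, together with the rounded caps at which $q_1,\dots,q_k$ are funded there. The number of colors depends only on $k$, $\beta$, and $\lambda$. By Ramsey's theorem, if $Q$ is large enough in terms of these parameters, it has a subset of size $k\lambda$ on which both colorings are constant. Call the colors $\omega$ and $(\ell;\rho_1,\dots,\rho_k)$. Split this subset into consecutive blocks $Q_1,\dots,Q_k$ of size $\lambda$.

Let $\xi_i$ be the fraction of $Q_i$ that a uniformly random voter approves. Then $\mathbb E[\xi_i\xi_j]\ge\omega$ for $i\ne j$, and $\mathbb E[\xi_i^2]\le\omega+2\varepsilon$. Hence $\mathbb E[(\xi_i-\xi_j)^2]\le4\varepsilon$. Writing $\xi=\xi_\ell$, we get $\mathbb E|\xi_i-\xi|\le2\sqrt\varepsilon$ for all $i$.

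Choose each $q_i\in Q_i$ uniformly and independently, and let $H=\{q_1,\dots,q_k\}$. Let $Z_i$ indicate whether the random voter approves $q_i$. Just before the last purchase in row $(H,H)$, this voter's balance is within $k\varepsilon$ of

$$\max\Big(0,\ \beta-\sum_{i\ne\ell}\rho_iZ_i\Big).$$

Let $\varphi(\theta)$ be the expectation of this expression when the $Z_i$ are independent Bernoulli variables with mean $\theta$. The function $\varphi$ is nonnegative and nonincreasing.

Given the voter, the actual $Z_i$ are independent with means $\xi_i$. Replacing each $\xi_i$ by $\xi$ changes the overall expectations by $O(\sqrt\varepsilon)$. Before the last purchase, the average balance is $\beta-k+1$, and $q_\ell$ is affordable. Therefore

$$\mathbb E[\varphi(\xi)]=\beta-k+1+O(\sqrt\varepsilon)\qquad\text{and}\qquad\mathbb E[\xi\varphi(\xi)]\ge1-O(\sqrt\varepsilon).$$

Since $\varphi$ is nonincreasing, Chebyshev's sum inequality and Claim 3 give

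$$\mathbb E[\xi\varphi(\xi)]\le\mathbb E[\xi]\,\mathbb E[\varphi(\xi)]\le\frac2\beta(\beta-k+1)+O(\sqrt\varepsilon).$$

But $\frac2\beta(\beta-k+1)=2-\frac{2k-2}\beta<1$, a contradiction for small $\varepsilon$. ∎

For general tables, Equal-Shares has no efficiently testable characterization unless $\mathrm P=\mathrm{NP}$. Our reduction is modeled on the one for probabilistic satisfiability [13].

**Theorem 4.** *Deciding whether a table is realizable under Equal-Shares is NP-hard, even with two distinct costs, encoded in unary, and at most three projects present in each row.*

*Proof.* We reduce from 3-Coloring. Given a graph with $e\ge1$ edges, put $M=2e$ and $B=3M$. Create a project $z$ of cost $1$, and a project $p_{u,i}$ of cost $M$ for each vertex $u$ and color $i\in\mathbb Z_3$. The table has three types of rows:

1. for each $u$ and $i$, the projects $z$ and $p_{u,i}$ are present, and only $z$ wins;
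2. for each $u$, the three projects $p_{u,i}$ are present, and all win;
3. for each edge $uu'$ and color $i$, the projects $p_{u,i}$ and $p_{u',i}$ are present, and both win.

Given a proper coloring $\chi$, take three voters $v_j$, for $j\in\mathbb Z_3$. Voter $v_j$ approves $z$ and all projects $p_{u,\chi(u)+j}$. Each $p_{u,i}$ then has a single supporter, who holds exactly $M$. In a row of type 1, the project $z$ is funded first, after which $p_{u,i}$ is unaffordable. In the other rows, the present projects have different supporters, so all are funded.

Conversely, suppose that the table is realized. By the rows of type 1, the supporters of each $p_{u,i}$ initially hold less than $M+1$. By the rows of type 3, the voters who approve $p_{u,i}$ or $p_{u',i}$ hold at least $2M$. So those who approve both hold less than $2$. Summed over all edges and colors, such voters hold less than $6e=B$. Hence some voter approves no such pair.

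A row of type 2 spends the entire budget, so this voter approves some $p_{u,i}$ for every $u$. Choosing one for each $u$ gives a proper coloring. ∎

## 4 Performance Measures

By Theorem 1, questions about the measures of [1] under Phragmén can be answered without reference to ballots. We give three examples.

### 4.1 How Many Projects Can Be Close to Winning?

The *deletion distance* of a project is the least number of other projects whose deletion gets it funded. Under a greedy rule with unit costs, at most one project has each positive distance. Phragmén allows far more.

**Corollary 1.** *Consider Phragmén with $m$ unit-cost projects and budget $k\le m$. A function $s\colon P\to\{0,1,2,\dots\}$ gives the deletion distances in some election if and only if, for all $r\ge0$,*

$$|\{p:s(p)=r\}|\le\binom{k+r}{r+1}\qquad\text{and}\qquad|\{p:s(p)\le r\}|\ge\min(m,k+r).$$

*Proof.* By Theorem 1 and Lemmas 1 and 2, the possible maps from sets $X$ to outcomes are exactly those that take the first $\min(k,|X|)$ steps of the walks in a plan.

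Give a nonroot node the *address* $(j_1,\dots,j_i)$ if the path to it skips $j_l$ list entries in step $l$. The addresses are all sequences of nonnegative integers with $i+\sum_lj_l\le m$. Call $r=\sum_lj_l$ the *weight* of the address, and call the project added last its *label*. To make a walk reach the node, it is necessary and sufficient to delete the $r$ skipped projects and keep the added ones. So the distance of $p$ is the least weight of an address of length at most $k$ labeled $p$.

The number of addresses of weight $r$ and length at most $k$ is at most

$$\sum_{i=1}^k\binom{r+i-1}{r}=\binom{k+r}{r+1},$$

with equality if $r\le m-k$. This proves the first condition. For the second, let $Y$ be the set of projects with distance at most $r$, and suppose that $|Y|<\min(m,k+r)$. Delete $\min(r,|Y|)$ members of $Y$. Fewer than $k$ of them remain, so a project outside $Y$ is funded, a contradiction.

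Conversely, we construct a plan by labeling the addresses. The *predecessors* of $(j_1,\dots,j_i)$ are the other addresses $(j_1,\dots,j_{l-1},j)$ with $l\le i$ and $j\le j_l$. There are $i+r-1$ of them, and they correspond to the projects added or skipped on the way. A labeling defines a plan exactly when each label differs from those of its predecessors.

For $r=0,\dots,m-k$ in turn, process the addresses of weight $r$ and length at most $k$ in lexicographic order. Label the first ones with the projects that have $s(p)=r$, using each once. The first condition guarantees enough addresses. Label each remaining one with a project that has $s(p)\le r$ and does not label a predecessor. This is possible, as there are at least $k+r$ such projects to choose from and at most $k+r-1$ predecessors.

By the second condition for $r=m-k$, every project has now been used. Label all other addresses in any admissible way. Each $p$ then has distance $s(p)$. ∎

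For example, with ten winners, up to $55$ losing projects can have distance one, and a further $220$ can have distance two.

### 4.2 Which Winners Can Depend on Each Other?

Let $W$ be the outcome for $P$, and let $W_q$ be the outcome for $P-q$. For distinct $q,q'\in W$, say that $q'$ *depends on* $q$ if $q'\notin W_q$.

**Corollary 2.** *For any costs and budget, an exhaustive table with rows $(P,W)$ and $(P-q,W_q)$, for $q\in W$, is realizable under Phragmén if and only if its dependence relation is acyclic.*

*Proof.* Take at least two rows, and let $Q$ be the set of projects absent from one of them. A culprit must lie in $Q$, and $q\in Q$ is a culprit exactly if it depends on no member of $Q$. If the relation is acyclic, such a $q$ exists. If $Q$ is the vertex set of a cycle, then its rows together with $(P,W)$ have different outcomes and no culprit. ∎

### 4.3 Must the Probabilistic Measures Agree?

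Let $\operatorname{del}_r(p)$ be the probability that $p$ is funded after deleting a uniformly random set of $r$ other projects. The experiments in [1] use $r\in\{1,2,3\}$. In general, these choices need not agree at all.

**Corollary 3.** *Let $\succ_1,\dots,\succ_d$ be rankings of a set $Q$. There is a unit-cost election whose projects include $Q$ such that, under Phragmén, all projects of $Q$ lose and $\operatorname{del}_r$ orders them according to $\succ_r$ for every $r\le d$.*

*Proof.* Let $P$ be the disjoint union of $Q$, a set $Y$ of $k-1$ projects, and a set $Z$ of $d+1$ projects. The budget is $k$. Let $\psi$ be a partial map from nonempty subsets of $Y$ to $Q$.

Given $X$, fund the present projects of $Y$. Then fund $\psi(Y\setminus X)$, if it is defined and present. Then fund present projects of $Z$, in a fixed order, until $k$ projects are funded. This map is sequential, and it funds $k$ projects whenever at most $d$ are deleted. By Lemma 1 and Theorem 1, some election agrees with it on all such $X$.

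Let $a_j(p)$ be the number of $j$-element sets that $\psi$ maps to $p$. For $r\le d$,

$$\binom{m-1}{r}\operatorname{del}_r(p)=a_r(p)+\sum_{j=1}^{r-1}a_j(p)\binom{|Z|+|Q|-1}{r-j}.$$

The right-hand side does not involve $k$. So we can choose nonnegative integers $a_1(\cdot),\dots,a_d(\cdot)$, in this order, to produce the required rankings. We then take $k$ so large that $\binom{k-1}{j}\ge\sum_pa_j(p)$ for all $j\le d$, which ensures that a suitable $\psi$ exists. ∎

**Remark 1.** The tables constructed for Corollaries 1 and 3 are $k$-uniform. By Theorem 2, for $k\ge2$ the same distances and rankings also occur under Equal-Shares with unit costs and any budget above $2k-2$.

## 5 Conclusions

Under Phragmén, every exhaustive table that a sequential procedure can produce comes from an actual election. A published table can therefore be checked for consistency in polynomial time, and nothing beyond exhaustiveness and traceability may be assumed when interpreting it. For Equal-Shares with equal costs and $k\ge2$ winners per row, traceability is the only restriction when the budget exceeds the cost of $2k-2$ projects, and further restrictions appear when it is smaller. With unequal costs, checking consistency is NP-hard.

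We have not settled the boundary case $B/c=2k-2$, nor the complexity of recognizing $k\text{-uniform}$ tables below it. It is also open whether polynomially many voters suffice in Theorem 1. Finally, cities combine Equal-Shares with completion methods, which need not be sequential, and it would be interesting to know which tables these produce.
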